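# The Robustness Radius of Laplace Learning on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning extends labels over a point cloud by minimizing a graph Dirichlet energy. For a random geometric graph with length scale $\varepsilon$ and label rate $\beta$, Thorpe and Wang certified the method, away from the boundary, against feature perturbations of size $c\sqrt\beta\,\varepsilon$. We determine the robustness radius on the whole domain, by certificates and matching attacks, for every tolerance between $C\varepsilon/\sqrt\beta$ and a small constant. When all points may move, the radius is of order $\varepsilon$ whatever the label rate, with sharp transitions at one half of the kernel range and at the full range. When only unlabeled points may move, the radius can be much larger than $\varepsilon$, and we find its exact order, including a logarithmic factor. We also prove the certificate that Thorpe and Wang conjectured for $k$-nearest neighbor graphs.

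**Keywords:** Graph Laplacian; Semi-supervised learning; Robustness radius; Electrical flows

## 1. Introduction

Consider feature vectors $x_1,\dots,x_N$ in a domain $\Omega\subset\mathbb R^d$. Those with index in $Z\subset[N]$ carry a label $\ell(x_i)$, and those with index in $U=[N]\setminus Z$ are unlabeled. Given symmetric weights $W_{ij}\ge0$ computed from the features, Laplace learning (Zhu et al., 2003) solves

$$
\text{minimize }\sum_{i,j}W_{ij}(u_i-u_j)^2\quad\text{subject to } u_i=\ell(x_i)\text{ for } i\in Z. \tag{1}
$$

The graph Laplacian (GL) classifier thresholds the solution at $1/2$. An adversary who moves the features changes the weights, and hence the solution. We ask how far the features must move before some prediction changes by more than a tolerance $\delta$.

For a geometric graph with length scale $\varepsilon$ and label rate $\beta$, two scales will be important:

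$$
\delta_1=\frac{\varepsilon}{\sqrt\beta},\qquad \delta_2=\delta_1\sqrt{\log(2/\beta)}.
$$

Thorpe and Wang (2021) proved that perturbations of size $r<c\sqrt\beta\,\varepsilon$ change the solution by at most $C\delta_1\log(1/\delta_1)$, outside a boundary layer whose width has the same order. To our knowledge this is the best certificate available for the model. Its proof needs the perturbed Laplacian to stay close to a continuum operator, which restricts both $r$ and the part of $\Omega$ that is covered. It comes with no upper bound on the radius.

### 1.1 Our Contribution

We identify the robustness radius from both sides. Let $T\varepsilon$ be the range of the weight kernel, and define

$$
\lambda(r)=\frac{\varepsilon}{\sqrt\beta}\Big(\frac r\varepsilon\Big)^{\frac{d-1}2},\qquad
\Phi(r)=r+\lambda(r)\sqrt{\log\Big(2+\frac{\lambda(r)}r\Big)}. \tag{2}
$$

Table 1 lists the results. They hold with a probability bound of the same form as the earlier certificate, cover every node, and need no smoothness of the density or the kernel. The attacks work for every nonconstant Lipschitz label function.

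**Table 1.** Largest change in the solution under attacks of size $r$. Here $\beta$ and $\delta_2$ are small, and $r/\varepsilon$ stays away from $T/2$ and $T$.

| Points moved | Attack size | Largest change | Reference |
|---|---|---|---|
| all | $r<c\sqrt\beta\,\varepsilon$ | $O(\delta_1\log(1/\delta_1))$, interior only | Thorpe and Wang (2021) |
| all | $r<T\varepsilon/2$ | $O(\delta_1)$ | Theorem 2(a) |
| all | $T\varepsilon/2<r<T\varepsilon$ | $\asymp\delta_2$ | Theorems 2(b), 3(a) |
| all | $r>T\varepsilon$ | at least a constant | Theorem 3(b) |
| unlabeled | any $r>T\varepsilon/2$ | $\asymp\min\{1,\Phi(r)\}$ | Theorems 2(c), 3(a) |

### 1.2 Additional Related Works

Wang et al. (2018) studied robustness radii for nearest neighbor rules. Liu et al. (2019) designed poisoning attacks on graph-based learning, and Bojchevski and Günnemann (2019) computed certificates for label propagation under edge changes. The certificate of Thorpe and Wang rests on the error estimate of Calder et al. (2020), who identified the scale $\delta_1$.

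Our proofs use reversibility in place of a continuum limit, and borrow several ideas from the theory of random walks. The bounds of Varopoulos (1985) and Carne (1985) allow a walk on a graph of polynomial growth to travel a distance $\sqrt{t\log t}$ in time $t$. Barlow and Perkins (1989) showed that this occurs on a subgraph of $\mathbb Z^2$; see also Virág (2002). The logarithm in our attack comes from this phenomenon.

The certificates compare distance with entropy in the manner of Nash (1958); see Barlow (2004) for graphs. They use degree-adapted lengths (Agmon, 1982; Davies, 1993), level sets of a potential (compare Benjamini and Kozma, 2005), and the classical decomposition of a current into random paths (Lyons and Peres, 2016). Gu et al. (2026a,b) recently applied that decomposition to Green functions, including currents with absorption. The additional difficulty here is that an attack makes the degrees very uneven. Both the exponent in $\lambda$ and the argument of the logarithm in $\Phi$ depend on accounting for this.

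### 1.3 Organization

Section 2 states the assumptions and results, and Section 3 discusses what remains open. All proofs are in Appendix A.

### 1.4 Notation

We write $B(z,R)$ for the closed Euclidean ball and $t_+=\max\{t,0\}$. The positive constants $c,C,\varepsilon_0$ may depend on $d,\Omega,\ell,\eta$, the bounds on the density, and a fixed margin $\theta\in(0,1)$. They never depend on $N,\varepsilon,\beta,r$ or $\delta$. The relation $f\asymp g$ means $cg\le f\le Cg$.

## 2. Main Theory

### 2.1 Preliminaries and Assumptions

- **(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with Lipschitz boundary.
- **(A2)** The $x_i$ are independent samples from a measure $\mu$ on $\Omega$ whose density is bounded above and below by positive constants.
- **(A3)** Each index belongs to $Z$ with probability $\beta$, independently of the other indices and of the features. The function $\ell:\Omega\to\mathbb R$ is Lipschitz.
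- **(A4)** $W_{ij}=\varepsilon^{-d}\eta(|x_i-x_j|/\varepsilon)$, where $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, $\eta\ge1$ on $[0,1]$, and $\eta=0$ on $[2,\infty)$.

Set $T=\sup\{t:\eta(t)>0\}\in[1,2]$.

An *attack of size $r$* is a choice of points $\hat x_i\in\Omega\cap B(x_i,r)$, made with full knowledge of the data. The weights are recomputed from the $\hat x_i$, and each $i\in Z$ keeps its label $\ell(x_i)$. The resulting solution of (1) is denoted by $\hat u$. An *unlabeled attack* has $\hat x_i=x_i$ for all $i\in Z$. Thorpe and Wang motivate their work by unlabeled attacks, and their proof allows all points to move. We treat both models.

**Definition 1 (Robustness radius).** Let $\omega^{\rm all}(r)$ be the supremum of $\max_{i\in[N]}|\hat u_i-u_i|$ over attacks of size $r$, with value $\infty$ if some attack makes $\hat u$ non-unique. Define $\omega^{\rm unl}(r)$ in the same way using unlabeled attacks. For $\star\in\{{\rm all},{\rm unl}\}$, put

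$$
\mathcal R^\star_\delta=\inf\{r>0:\omega^\star(r)>\delta\}.
$$

In Theorems 2–4 we assume (A1)–(A4), fix $\theta\in(0,1)$, and take $\varepsilon<\varepsilon_0$ and $\beta\in[\varepsilon^2,1]$. Their conclusions hold simultaneously for all $r$, all $\delta$ and all attacks, on an event of probability at least

$$
1-CNe^{-cN\beta\varepsilon^d}. \tag{3}
$$

### 2.2 Robustness of Laplace Learning

**Theorem 2 (Certificates).**

- **(a)** If $r\le(1-\theta)T\varepsilon/2$, then $\omega^{\rm all}(r)\le C\delta_1$.
- **(b)** If $r\le(1-\theta)T\varepsilon$, then $\omega^{\rm all}(r)\le C\delta_2$.
- **(c)** For every $r\ge\varepsilon/2$, we have $\omega^{\rm unl}(r)\le C\min\{1,\Phi(r)\}$.

In each case the same bound holds for $\max_i|\hat u_i-\ell(x_i)|$. Part (a) remains true if the attacked points may leave $\Omega$.

For $\delta_1\le1/2$, part (a) already contains the theorem of Thorpe and Wang. It enlarges the radius by a factor of order $\beta^{-1/2}$ and removes the logarithm and the boundary layer. The next theorem gives the matching attacks.

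**Theorem 3 (Attacks).** Suppose that $\ell$ is nonconstant and $\beta\le1/2$.

- **(a)** If $r\ge(1+\theta)T\varepsilon/2$, then $\omega^{\rm unl}(r)\ge c\min\{1,\Phi(r)\}-C\delta_1$.
- **(b)** If $r>T\varepsilon$, there is an attack of size $r$ for which $\hat u$ is unique and $\max_i|\hat u_i-u_i|\ge c-C\delta_1$.

The function $\Phi$ is an increasing bijection of $(0,\infty)$. Combining the two theorems gives our main result.

**Theorem 4 (The robustness radius).** Suppose that $\ell$ is nonconstant, $\beta\le1/2$ and $C\delta_1\le\delta\le c$. Then

$$
\mathcal R^{\rm unl}_\delta\asymp\max\{\varepsilon,\Phi^{-1}(\delta)\},\qquad
(1-\theta)\frac{T\varepsilon}2\le\mathcal R^{\rm all}_\delta\le T\varepsilon .
$$

Moreover:

- **(a)** If $\delta\le c\delta_2$, both radii lie in $[(1-\theta)T\varepsilon/2,\,(1+\theta)T\varepsilon/2]$.
- **(b)** If $\delta\ge C\delta_2$, then $\mathcal R^{\rm all}_\delta\in[(1-\theta)T\varepsilon,\,T\varepsilon]$.

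*Remark.* The earlier certificate grows like $\sqrt\beta$. By Theorem 4, the true radius $\mathcal R_\delta^{\rm all}$ varies by essentially a factor of two over the stated range. For unlabeled attacks, up to the logarithmic factor,

$$
\Phi^{-1}(\delta)\approx\min\Big\{\delta,\ (\beta\delta^2\varepsilon^{d-3})^{\frac1{d-1}}\Big\}.
$$

For fixed $\beta$ and fixed small $\delta$, the radius $\mathcal R^{\rm unl}_\delta$ therefore stays bounded below as $\varepsilon\to0$ exactly when $d\le3$.

The certificates pass to classification and to nearest neighbor graphs.

**Corollary 5 (Classification).** Suppose that ${\rm Vol}\{|\ell-\frac12|\le\xi\}\le A\xi$ for all $\xi>0$. In any case of Theorem 2, let $\delta$ be the stated bound. Then all nodes in $\Omega_\delta=\{|\ell-\frac12|>\delta\}$ keep their predicted class under every attack covered by that case, and $\mu(\Omega\setminus\Omega_\delta)\le CA\delta$.

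**Corollary 6 ($k$NN graphs).** Replace (A4) by the graph with equal weights that joins two points when either is among the $k$ nearest neighbors of the other. Put $\varepsilon=(k/N)^{1/d}$, and assume $\varepsilon<\varepsilon_0$ and $\beta\in[\varepsilon^2,1]$. With probability at least $1-CNe^{-ck\beta}$, we have $\omega^{\rm all}(c\varepsilon)\le C\varepsilon/\sqrt\beta$.

Corollary 6 is a stronger form of the conjecture stated by Thorpe and Wang in the remark following their main theorem.

## 3. Conclusions

The robustness of Laplace learning is governed by what an adversary can do to the connectivity of the graph. Below half the kernel range, short edges survive every attack. Above it, the adversary can cut the unlabeled cloud and steer the associated random walk. Above the full range, moving labeled points defeats the method, whereas moving only unlabeled points degrades it at the rate $\Phi$.

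We have not determined the radius for tolerances below $C\delta_1$, or the behavior inside the two transition windows. As in the earlier work, (3) is informative only when $N\beta\varepsilon^d\ge C\log N$.

## Appendix A. Proofs of the Main Results

Multiplying the weights by a constant does not affect (1). We therefore use $w_{ij}=\eta(|\hat x_i-\hat x_j|/\varepsilon)$ for $i\neq j$, and $w_{ii}=0$. Put

$$
n=N\beta\varepsilon^d,\qquad\text{so that}\qquad n\lambda(r)^2=N\varepsilon^3r^{d-1}. \tag{4}
$$

After increasing $C$ in (3), we may assume that $n$ exceeds any prescribed constant. In particular $\varepsilon^{-d}\le N$.

### A.1 Point Counts and Green Functions

The randomness of the data enters only through the following lemma.

**Lemma 7.** Fix $a_0\in(0,1)$. With probability at least (3),

$$
\begin{aligned}
\#\{i:x_i\in B(z,R)\}&\le CNR^d &&(z\in\mathbb R^d,\ R\ge a_0\varepsilon),\\
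\#\{i:x_i\in B(z,R)\}&\ge cNR^d &&(z\in\Omega,\ a_0\varepsilon\le R\le1).
\end{aligned}
$$

The same bounds hold for the labeled points with $N\beta$ in place of $N$, and for the unlabeled points if $\beta\le1/2$. Only the constants in (3) depend on $a_0$.

*Proof.* By (A1), ${\rm Vol}(\Omega\cap B(z,R))\ge cR^d$ for $z\in\Omega$ and $R\le1$. Partition $\Omega$ into the Voronoi cells of a maximal $a_0\varepsilon/4$-separated set. There are $O(\varepsilon^{-d})$ cells, each with diameter at most $a_0\varepsilon/2$ and volume at least $c(a_0\varepsilon)^d$.

By Chernoff's inequality and a union bound, with probability at least (3), every relevant count in every cell is within a factor of two of its mean. The cells meeting $B(z,R)$ lie in $B(z,2R)$, which gives the upper bounds. The cells meeting $B(z,R/2)$ lie in $B(z,R)$, which gives the lower bounds. ∎

From now on we work on this event, with $a_0$ a sufficiently small constant.

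Let $w$ be any symmetric nonnegative weights such that $q_i:=\sum_{j\in Z}w_{ij}>0$ for all $i\in U$. Define

$$
\bar\ell_i=\frac1{q_i}\sum_{j\in Z}w_{ij}\ell(x_j),\qquad
E(f,f')=\frac12\sum_{i,j\in U}w_{ij}(f_i-f_j)(f'_i-f'_j).
$$

For a probability vector $\nu$ on $U$, the *Green function* $g$ with source $\nu$ solves

$$
\sum_{j\in U}w_{ij}(g_i-g_j)+q_ig_i=\nu_i\qquad(i\in U). \tag{5}
$$

The matrix of this system is symmetric and positive definite. Evaluating (5) at a minimum of $g$ shows that $g\ge0$. With $\pi_i=q_ig_i$, we have for every $f$

$$
E(g,f)+\sum_i\pi_if_i=\sum_i\nu_if_i. \tag{6}
$$

Taking $f=1$ shows that $\pi$ is a probability vector.

The minimizer $\hat u$ of (1) for the weights $w$ solves (5) with right side $q_i\bar\ell_i$. It is therefore unique, and symmetry gives

$$
\sum_i\nu_i\hat u_i=\sum_i\pi_i\bar\ell_i. \tag{7}
$$

### A.2 A Displacement Bound

Let $r\ge\varepsilon$ and $\lambda=\lambda(r)$. Suppose that the weights and some points $y_i\in\mathbb R^d$, $i\in U$, satisfy the following for a constant $C_0\ge1$.

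- **(H1)** $w_{ij}\le C_0\mathbf 1_{|y_i-y_j|\le C_0\varepsilon}$ for $i,j\in U$.
- **(H2)** $n/C_0\le q_i\le C_0n$ for $i\in U$.
- **(H3)** Every ball of radius $R\ge r$ contains $y_i$ for at most $C_0NR^d$ indices $i$.

No connectivity among the unlabeled points is assumed. Constants in this subsection may depend on $C_0$. Fix $o\in U$, let $\nu$ be the unit mass at $o$, and set

$$
X=\sum_i\pi_i|y_i-y_o|.
$$

We estimate $X$ through the level sets of $g$. For a parameter $m_0>0$ and $s\in\mathbb Z$, put

$$
m_s=2^sm_0,\qquad A_s=\{i\in U\setminus\{o\}:1<nm_sg_i\le2\},\qquad P_s=\sum_{i\in A_s}\pi_i .
$$

**Lemma 8.** We have $P_s\asymp|A_s|/m_s$, and $A_s$ is empty unless $m_s\ge cn$. Furthermore,

$$
P_s\le \frac XR+\frac{CNR^d}{m_s}\qquad(R\ge r), \tag{8}
$$

$$
X\le C\sum_{s:\,A_s\ne\emptyset}\min\Big\{\varepsilon\Big(\frac{m_s}n\Big)^{1/3},\ \ r\sum_{s'\ge s}P_{s'}+\lambda\sqrt{P_s}\Big\}. \tag{9}
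$$

*Proof.* By (H2), $\pi_i\asymp1/m_s$ on $A_s$, which gives the first claim. For $i\ne o$, equation (5) gives $q_ig_i\le C_0\sum_jg_j\le C/n$. Thus $g_i\le C/n^2$, which gives the second. For (8), use Markov's inequality outside $B(y_o,R)$ and (H3) inside it. It remains to prove (9).

*Step 1: a random path.* By (5),

$$
\phi_i:=\pi_i+\sum_{j\in U}w_{ij}(g_i-g_j)_+=\mathbf 1_{i=o}+\sum_{j\in U}w_{ij}(g_j-g_i)_+ .
$$

Start a path at $o$. At $i$, stop with probability $\pi_i/\phi_i$, and step to $j$ with probability $w_{ij}(g_i-g_j)_+/\phi_i$. The value of $g$ strictly decreases along the path. Induction in decreasing order of $g$ shows that $i$ is visited with probability $\phi_i$. Hence the path ends at $i$ with probability $\pi_i$, and uses the step $i\to j$ with probability $w_{ij}(g_i-g_j)_+$. In particular $g>0$ along the path.

The vertices of the path in $A_s$ are consecutive. Let $L_s$ be the distance between the first and last of them, with $L_s=0$ if there are none. Each level set is entered at most once, so

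$$
X\le\sum_s\big(C_0\varepsilon\,\mathbb P(A_s\text{ is visited})+\mathbb EL_s\big),\qquad
\mathbb P(A_s\text{ is visited})\le\sum_{s'\ge s}P_{s'}. \tag{10}
$$

*Step 2: an adapted length.* Put $\varepsilon'=C_0\varepsilon$. For $i\in A_s$, let $D_i=\#\{j\in A_s:|y_j-y_i|\le\varepsilon'\}\ge1$. Give a step $i\to j$ inside $A_s$ the *adapted length* $D_i^{-1/2}$, and let $\Lambda_s$ be the total adapted length of the steps of the path inside $A_s$.

Apply (6) with $f=\min\{g,2/(nm_s)\}$. Every term on the left is nonnegative, so

$$
\sum_{i,j\in A_s}w_{ij}(g_i-g_j)_+^2\le\frac2{nm_s}.
$$

Since $\sum_{j\in A_s}w_{ij}\le C_0D_i$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\Lambda_s=\sum_{i,j\in A_s}\frac{w_{ij}(g_i-g_j)_+}{\sqrt{D_i}}
\le C\Big(\frac{|A_s|}{nm_s}\Big)^{1/2}\le C\sqrt{\frac{P_s}n}. \tag{11}
$$

*Step 3: comparison with Euclidean distance.* Consider a path in $A_s$ whose endpoints are at distance $L\ge4\varepsilon'$. Suppose that the ball of radius $L$ about its starting point contains at most $m$ points of $A_s$. We claim that its adapted length is at least

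$$
c(L/\varepsilon)^{3/2}m^{-1/2}. \tag{12}
$$

Let $M=\lfloor L/(4\varepsilon')\rfloor$. For each $l=0,\dots,M-1$, select the first vertex at distance at least $4l\varepsilon'$ from the start. Its distance is at most $(4l+1)\varepsilon'$, so it is not the last vertex. The balls of radius $\varepsilon'$ about the selected vertices are disjoint and lie in the ball of radius $L$. Their counts $D_i$ therefore sum to at most $m$. By Jensen's inequality their values $D_i^{-1/2}$ sum to at least $M^{3/2}m^{-1/2}$, which proves (12).

We use (12) in two ways. First, $|A_s|\le Cm_s$, so $L_s\le C\varepsilon+C\varepsilon(m_s\Lambda_s^2)^{1/3}$. By Jensen's inequality and (11), $\mathbb E\Lambda_s^{2/3}\le Cn^{-1/3}$. Since $m_s\ge cn$ for nonempty $A_s$, the corresponding term of (10) is at most $C\varepsilon(m_s/n)^{1/3}$.

Second, cut the part of the path in $A_s$ into consecutive pieces, ending each piece when it first reaches distance at least $4C_0r$ from its own start. A completed piece has $4C_0r\le L\le5C_0r$. By (H3), (12) and (4), its adapted length is at least

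$$
c(r/\varepsilon)^{3/2}(Nr^d)^{-1/2}=\frac{cr}{\lambda\sqrt n}.
$$

At most one piece is incomplete. Thus $L_s\le Cr+C\lambda\sqrt n\,\Lambda_s$ when $A_s$ is visited. Together with (10) and (11), this gives the second bound in (9). ∎

We will use an elementary summation twice. If $P_s\le C(1+Y)2^{-s/(d+1)}$ for all $s\ge1$, where $Y\ge0$, then

$$
\sum_{s\ge1}\sum_{s'\ge s}P_{s'}=\sum_{s\ge1}sP_s\le C\log(2+Y),\qquad
\sum_{s\ge1}\sqrt{P_s}\le C\sqrt{\log(2+Y)}. \tag{13}
$$

Indeed, split each sum at a large multiple of $\log(2+Y)$. The tails are bounded by a constant. For the initial parts use $\sum_sP_s\le1$, together with Cauchy–Schwarz in the second sum.

**Proposition 9.** Under (H1)–(H3), $X\le C\Phi(r)$.

*Proof.* Choose $m_0=n(\lambda+r)^3/\varepsilon^3$. By the first bound in (9), the levels $s\le0$ contribute at most

$$
C(\lambda+r)\sum_{s\le0}2^{s/3}\le C(\lambda+r).
$$

By (4), $m_0\ge Nr^d$. For $s\ge1$, take $R=r2^{s/(d+1)}$ in (8). This shows that (13) applies with $Y=X/r$. The second bound in (9) now gives

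$$
Y\le C\log(2+Y)+C\frac\lambda r\sqrt{\log(2+Y)}.
$$

The right side is at most $C(1+\lambda/r)\sqrt{2+Y}$, so $2+Y\le C(1+\lambda/r)^2$. Hence $\log(2+Y)\le C\log(2+\lambda/r)$. Substitute this back and use $r\log(2+\lambda/r)\le r+\lambda$. ∎

### A.3 Graphs That Keep Their Short Edges

**Proposition 10.** Fix $a\in(0,1)$, and let Lemma 7 hold with $a_0\le a/4$. Suppose that $w$ is symmetric and

$$
a\mathbf 1_{|x_i-x_j|\le a\varepsilon}\le w_{ij}\le a^{-1}\mathbf 1_{|x_i-x_j|\le\varepsilon/a}\qquad(i\ne j). \tag{14}
$$

Then the solution for these weights satisfies $\max_i|\hat u_i-\ell(x_i)|\le C\delta_1$, where $C$ may depend on $a$.

*Proof. Step 1: a Nash inequality.* For $f:[N]\to\mathbb R$, let $\mathcal E(f)=\frac12\sum_{i,j\in[N]}w_{ij}(f_i-f_j)^2$. We show that

$$
\sum_if_i^2\le\frac{CR^2}{N\varepsilon^{d+2}}\mathcal E(f)+\frac C{NR^d}\Big(\sum_i|f_i|\Big)^2\qquad(\varepsilon\le R\le1). \tag{15}
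$$

We use the standard form of Nash's inequality on a bounded Lipschitz domain: for $F\in H^1(\Omega)$ and $0<R\le1$,

$$
\|F\|_2^2\le CR^2\|\nabla F\|_2^2+CR^{-d}\|F\|_1^2 .
$$

Let $h=a\varepsilon/2$, $\psi_i(x)=(1-|x-x_i|/h)_+$, and $\chi_i=\psi_i/\sum_j\psi_j$. By Lemma 7, both $\sum_j\psi_j(x)$ and the number of points in $B(x,h)$ are comparable to $N\varepsilon^d$ for $x\in\Omega$. Therefore

$$
\chi_i+\varepsilon|\nabla\chi_i|\le\frac C{N\varepsilon^d},\qquad \int_\Omega\chi_i\asymp\frac1N .
$$

Define

$$
F=\sum_if_i\chi_i,\qquad V(x)=(N\varepsilon^d)^{-2}\sum_{x_i,x_j\in B(x,h)}(f_i-f_j)^2 .
$$

By (14), $\int_\Omega V\le C\mathcal E(f)/(N^2\varepsilon^d)$. Since $\sum_i\chi_i=1$,

$$
\sum_i\chi_if_i^2-F^2=\frac12\sum_{i,j}\chi_i\chi_j(f_i-f_j)^2\le CV,\qquad
|\nabla F|^2=\Big|\sum_{i,j}(f_i-f_j)\chi_j\nabla\chi_i\Big|^2\le\frac{CV}{\varepsilon^2}.
$$

Also $\|F\|_1\le CN^{-1}\sum_i|f_i|$. Integrating the first inequality and applying Nash's inequality to $F$ proves (15).

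*Step 2: the level sets.* Conditions (H1)–(H3) hold with $y_i=x_i$ and $r=\varepsilon$, so $\lambda=\delta_1\in[\varepsilon,1]$. Fix $o\in U$ and choose $m_0=N\lambda^d$. Since $m_0/n=\beta^{-1-d/2}$, at most $C\log(2/\beta)$ levels $s\le0$ are nonempty.

For such a level, set $t=1/(nm_s)$. Let $f=\min\{g,t\}$ on $U$ and $f=0$ on $Z$. By (6),

$$
\mathcal E(f)=E(f,f)+\sum_{i\in U}q_if_i^2\le E(g,f)+\sum_i\pi_if_i\le t .
$$

Moreover $\sum_i|f_i|\le C/n$, and $f=t$ on $A_s$. Multiplying (15) by $n/t$ gives

$$
P_s\le C(R/\lambda)^2+C2^s(\lambda/R)^d .
$$

The choice $R=\max\{\varepsilon,\lambda2^{s/(d+2)}\}$ yields $P_s\le C(\beta+2^{2s/(d+2)})$. By the second bound in (9), the levels $s\le0$ contribute at most

$$
C(\varepsilon+\lambda\sqrt\beta)\log(2/\beta)+C\lambda\le C\lambda .
$$

For $s\ge1$, use (8) with $R=\lambda2^{s/(d+1)}$, and then (13) with $Y=X/\lambda$. Altogether $X\le C\lambda\log(2+X/\lambda)$, so $X\le C\lambda$.

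Finally $|\bar\ell_i-\ell(x_i)|\le C\varepsilon$, and (7) gives $|\hat u_o-\ell(x_o)|\le C(X+\varepsilon)\le C\delta_1$. At labeled nodes the error is zero. ∎

### A.4 Proofs of the Certificates

*Proof of Theorem 2.* It suffices to bound $|\hat u_i-\ell(x_i)|$, because leaving all points fixed is an allowed attack. Put $\eta_\theta=\eta((1-\theta/2)T)>0$.

(a) If $|x_i-x_j|\le\theta\varepsilon/2$, then $|\hat x_i-\hat x_j|\le(1-\theta/2)T\varepsilon$, so $w_{ij}\ge\eta_\theta$. If $|x_i-x_j|>4\varepsilon$, then $w_{ij}=0$. Also $w_{ij}\le\eta(0)$. Thus (14) holds and Proposition 10 applies. We have not used that $\hat x_i\in\Omega$.

(b) Take $y_i=\hat x_i\in\Omega$. At least $cn$ labeled points have $x_j\in B(y_i,\theta\varepsilon/2)$, and each of them has $w_{ij}\ge\eta_\theta$. Every labeled neighbor of $i$ has $x_j\in B(y_i,4\varepsilon)$. This proves (H2). Condition (H1) is immediate, and Lemma 7 gives (H3) with $\varepsilon$ in place of $r$. By (7) and Proposition 9,

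$$
|\hat u_o-\ell(x_o)|\le C(X+\varepsilon)\le C\Phi(\varepsilon)\le C\delta_2 .
$$

(c) Since $\Phi(r)\asymp\Phi(\varepsilon)$ on $[\varepsilon/2,\varepsilon]$, we may assume $r\ge\varepsilon$. Take $y_i=\hat x_i$. The labeled points are fixed, so Lemma 7 gives (H2). If $y_i\in B(z,R)$ and $R\ge r$, then $x_i\in B(z,2R)$, which gives (H3). Hence

$$
|\hat u_o-\ell(x_o)|\le C(X+r)\le C\Phi(r).
$$

By (7), the error is also at most the oscillation of $\ell$. ∎

*Proof of Corollary 5.* Both $u_i$ and $\hat u_i$ are within $\delta$ of $\ell(x_i)$. For $x_i\in\Omega_\delta$ they therefore lie on the same side of $1/2$. The measure bound follows from (A2). ∎

*Proof of Corollary 6.* Here $N\varepsilon^d=k$ and $n=k\beta$. The counting constants in Lemma 7 do not depend on $a_0$. We can therefore fix $a\le1/2$, and then $a_0=a/4$, so that each $B(x_i,3a\varepsilon)$ contains fewer than $k$ points and each $B(x_i,\varepsilon/(2a))$ contains at least $2k$.

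Let $r\le a\varepsilon/2$. An attack changes each distance by at most $a\varepsilon$. Fewer than $k$ attacked points then lie within $2a\varepsilon$ of $\hat x_i$, so every pair with $|x_i-x_j|\le a\varepsilon$ is joined. The $k$th neighbor of $\hat x_i$ lies within $\varepsilon/(2a)+a\varepsilon$, so every joined pair has

$$
|x_i-x_j|\le\varepsilon/(2a)+2a\varepsilon\le\varepsilon/a.
$$

Thus the adjacency matrices before and after the attack both satisfy (14), and Proposition 10 applies to each. ∎

### A.5 Construction of the Attacks

By Rademacher's theorem, a nonconstant Lipschitz function on $\Omega$ has a nonzero derivative somewhere. After a rigid motion, there are constants $\alpha>0$ and $t_0\in(0,1]$ with

$$
B(0,5t_0)\subset\Omega,\qquad \ell(te_1)\ge\ell(0)+\alpha t\quad(0\le t\le t_0). \tag{16}
$$

We take $\varepsilon_0\le t_0$. All destinations of moved points below lie in $B(0,5t_0)$.

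*Proof of Theorem 3(a).* Put $\lambda=\lambda(r)$ and $\Delta=\min\{t_0,\Phi(r)\}$. By Theorem 2(a) applied to the clean data, it is enough to find an unlabeled attack with

$$
\max_i\big(\hat u_i-\ell(x_i)\big)\ge c\Delta-C\varepsilon. \tag{17}
$$

We will fix a small constant $\gamma\le1/2$, and then a large constant $K$.

**Case 1: $\Delta<Kr$.** Let $r'=\min\{r,t_0\}\ge\Delta/K$. If $r'<4\varepsilon$, then (17) is trivial for suitable $C$. Otherwise move an unlabeled point $x_o\in B(0,\varepsilon)$ to $y=r'e_1/2$. Push all other unlabeled points of $B(y,3\varepsilon)$ radially to the boundary of that ball. The node $o$ now has only labeled neighbors, so $\hat u_o\ge\ell(y)-C\varepsilon$. Then (16) gives (17).

**Case 2: $\Delta\ge Kr$.** We gather unlabeled points on a thin binary tree pointing along $e_1$, and separate them from all other unlabeled points. The constants in Steps 1–4 do not depend on $\gamma$ or $K$.

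*Step 1: the tree.* Set

$$
h=\frac{\theta r}8,\qquad \tau=\frac{\theta\varepsilon}{16}\le h,\qquad
J=\Big\lfloor\frac12\log_2\frac\Delta r\Big\rfloor,\qquad
M=\Big\lfloor\frac{\gamma\Delta}{J\tau}\Big\rfloor,\qquad b=M\tau .
$$

Since $\Delta\ge4^Jr$, for $K$ sufficiently large we have

$$
\frac{\gamma\Delta}{2J}\le b\le\frac{\gamma\Delta}J,\qquad
\frac{2^Jh}b\le\frac{2J2^{-J}}\gamma\le\frac\theta4,\qquad L:=(J+1)b\le t_0. \tag{18}
$$

We also claim that

$$
Jb^2\le C\gamma^2\lambda^2. \tag{19}
$$

Indeed, $\Phi(r)\ge Kr$ forces $\lambda/r$ to be large. Then $\Phi(r)^2\le4\lambda^2\log(2+\lambda/r)$ and $\Phi(r)/r\ge2+\lambda/r$. As $t^2/\log t$ increases for $t\ge2$,

$$
\frac{\Delta^2}{\log(\Delta/r)}\le\frac{\Phi(r)^2}{\log(\Phi(r)/r)}\le4\lambda^2 .
$$

Since $J\asymp\log(\Delta/r)$, this proves (19).

Work in the plane spanned by $e_1,e_2$. For $0\le p\le J$ and $0\le j<2^p$, the *branch* $(p,j)$ is the segment from $(pb,\lfloor j/2\rfloor h)$ to $((p+1)b,jh)$. For $p\ge1$ it starts where its parent $(p-1,\lfloor j/2\rfloor)$ ends. By (18), all slopes lie in $[0,\theta/4]$.

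On each branch place vertices $v=(p,j,l)$, $1\le l\le M$, at the points $z_v$ with first coordinate $pb+l\tau$. Call $p$ the *generation* of $v$. Join consecutive vertices on a branch, and join the first vertex of each branch to the last vertex of its parent. This gives a tree in which adjacent vertices are at distance at most $2\tau\le\varepsilon$.

Let $H(t)$ be the height of the top branch above $t\in[0,L]$. It is a $\theta/4$-Lipschitz function bounded by $b$. Define the planar region

$$
I=\{te_1+se_2:0\le t\le L,\ 0\le s\le H(t)\}.
$$

For every $z\in I$,

$$
\#\{v:|z_v-z|\le2h\}\asymp h/\tau. \tag{20}
$$

To see this, note that above $t=(p+\xi)b$, $\xi\in[0,1]$, the branch heights are $s_j=((1-\xi)\lfloor j/2\rfloor+\xi j)h$. They satisfy $s_0=0$, $0\le s_{j+1}-s_j\le h$, and $s_{j+2}-s_j\ge h$. Each first coordinate thus contributes at most ten vertices to (20), which gives the upper bound. For the lower bound, some root-to-leaf line passes within vertical distance $h/2$ of $z$. It has at least $\lfloor h/\tau\rfloor$ vertices whose first coordinate is within $h$ of that of $z$, and these lie in $B(z,2h)$.

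*Step 2: moving the points.* For $x\in\mathbb R^d$, let $t(x)$ be the point of $[0,L]$ nearest to $x\cdot e_1$. Let $\Pi(x)$ be the projection of $x$ onto the planar rectangle $I_x=[0,L]\times[0,H(t(x))]$. Then $\Pi(x)\in I$. Both $t(\cdot)$ and $\Pi$ are constant on the ray from $\Pi(x)$ through $x$. Every $z\in I$ is within $\frac\theta4|z-x|$ of $I_x$, so

$$
|x-\Pi(x)|\le(1+\theta/4)\operatorname{dist}(x,I). \tag{21}
$$

Put $r_0=(1-\theta/4)r$ and $R_0=(1+\theta/2)T\varepsilon$. The hypothesis on $r$ gives $R_0\le2r_0$. Let

$$
S=\{i\in U:|x_i-\Pi(x_i)|\le r_0\}.
$$

If $i\in U\setminus S$ and $|x_i-\Pi(x_i)|<R_0$, move $x_i$ along its ray to distance $R_0$ from $\Pi(x_i)$. The displacement is at most $R_0-r_0\le r$. By (21), all unlabeled points outside $S$ are now farther than $T\varepsilon$ from $I$.

Call a vertex $v$ *available* to $i\in S$ if $|z_v-\Pi(x_i)|\le2h$. In that case $|z_v-x_i|\le r_0+2h=r$. By (20), each $i\in S$ has $\asymp r/\varepsilon$ available vertices. By (21), every unlabeled point in $B(z_v,h/2)$ belongs to $S$ and has $v$ available. Lemma 7 therefore shows that each $v$ is available to $\asymp Nr^d$ indices.

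Split each $i\in S$ equally among its available vertices. Every vertex receives a load comparable to

$$
D=Nr^{d-1}\varepsilon .
$$

Since $D\ge cn$, we may assume that all loads are at least two. By the integrality theorem for flows, each $i$ can instead be assigned to a single available vertex so that every load is rounded up or down. Let $Q_v$ be the set assigned to $v$, and move its points to $z_v$.

This completes an unlabeled attack of size $r$. The sets $Q_v$ partition $S$ and have size $\asymp D$. Weights between adjacent sets are at least one, and no edge joins $S$ to $U\setminus S$. As in Theorem 2(c), $q_i\asymp n$. Write $S_p$ for the union of the $Q_v$ in generation $p$.

*Step 3: a Hardy inequality.* Let $\varphi$ be a function on the tree. For $v$ of generation at least one, let $v^-$ be its ancestor $M$ steps toward the root. Each vertex of generation less than $J$ equals $v^-$ for exactly two vertices $v$. Each edge lies on at most $2M$ of the paths from $v^-$ to $v$. Using $\varphi(v^-)^2\le\frac32\varphi(v)^2+3(\varphi(v)-\varphi(v^-))^2$ and Cauchy–Schwarz along these paths, we get

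$$
2\sum_{{\rm gen}(v)<J}\varphi(v)^2\le\frac32\sum_v\varphi(v)^2+6M^2\sum_{v\sim v'}(\varphi(v)-\varphi(v'))^2,
$$

where the last sum is over edges. Equivalently,

$$
\sum_v\varphi(v)^2\le4\sum_{{\rm gen}(v)=J}\varphi(v)^2+12M^2\sum_{v\sim v'}(\varphi(v)-\varphi(v'))^2 .
$$

Given $f:U\to\mathbb R$, choose $i_v\in Q_v$ independently and uniformly. Apply this inequality to $\varphi(v)=f_{i_v}$ and take expectations. For a constant $C_1$, we obtain

$$
\sum_{i\in S}f_i^2\le C_1\sum_{i\in S_J}f_i^2+\frac{C_1M^2}D\,E(f,f). \tag{22}
$$

*Step 4: a fixed share of $\pi$ lies in the last generation.* Let $g$ be the Green function with $\nu$ uniform on $S_0$. It vanishes outside $S$, and $G:=\sum_ig_i\asymp1/n$. Put $\zeta=G/(2C_1|S|)$ and $f=\sqrt{g+\zeta}$. For positive $s,t$ we have $(\sqrt s-\sqrt t)^2\le\frac14(s-t)(\log s-\log t)$. Together with (6) and Jensen's inequality, this gives

$$
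4E(f,f)\le E\big(g,\log(1+g/\zeta)\big)\le\sum_i\nu_i\log(1+g_i/\zeta)\le\log\Big(1+\frac{2C_1|S|}{|S_0|}\Big)\le CJ,
$$

because $|S|\le C2^J|S_0|$. Now (22) yields

$$
G\le C_1\sum_{i\in S_J}g_i+\frac G2+\frac{CJM^2}D .
$$

By (4) and (19), $nJM^2/D\le CJb^2/\lambda^2\le C\gamma^2$. Fix $\gamma$ so small that the last term in the display is at most $G/4$. Then $\sum_{i\in S_J}\pi_i\ge c_1$ for a constant $c_1>0$.

*Step 5: the prediction.* For $i\in S$, (16) and $H\le b$ give

$$
\bar\ell_i\ge\ell(0)+\alpha\,\hat x_i\cdot e_1-C(b+\varepsilon).
$$

Here $\hat x_i\cdot e_1\ge0$ on $S$, and $\hat x_i\cdot e_1\ge Jb$ on $S_J$. For $i\in S_0$ we also have $\ell(x_i)\le\ell(0)+C(b+r)$. By (7) and (18),

$$
\frac1{|S_0|}\sum_{i\in S_0}\big(\hat u_i-\ell(x_i)\big)\ge c_1\alpha Jb-C(b+r)\ge\Big(\frac{c_1\alpha\gamma}2-\frac CJ-\frac CK\Big)\Delta .
$$

Since $J\ge\lfloor\frac12\log_2K\rfloor$, a sufficiently large $K$ gives (17). ∎

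*Proof of Theorem 3(b).* Let $\Sigma$ be the segment from $0$ to $t_0e_1$, and put $R=\min\{r,3\varepsilon\}>T\varepsilon$. Mark equally spaced points on $\Sigma$, including its endpoints, with spacing in $[\varepsilon/4,\varepsilon/2]$. Move a labeled point from $B(t_0e_1,\varepsilon/10)$ to the last mark. To each other mark, move an unlabeled point from within distance $\varepsilon/10$. Push every remaining point within distance $R$ of $\Sigma$ directly away from $\Sigma$, to distance $R$. This is an attack of size $r$.

The points on the marks form a connected component with exactly one label. For any other attacked point $y$, the ball $B(y,\varepsilon)$ contains a ball of radius $\varepsilon/4$ that is centered in $\Omega$ and lies farther than $R$ from $\Sigma$. By Lemma 7, that ball contains a labeled point, which has not moved. Hence every component contains a label, and $\hat u$ is unique.

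On the marked component $\hat u$ is constant, with value at least $\ell(0)+\alpha t_0-C\varepsilon$. The point moved to the origin has clean prediction at most $\ell(0)+C\delta_1$, by Theorem 2(a). ∎

### A.6 Proof of Theorem 4

The function $\Phi(r)/r^{1/4}$ is increasing. For $d\ge3$ this is immediate from (2). For $d=2$, put $z=\lambda(r)/r$, which decreases with $r$. The second term of $\Phi(r)/r^{1/4}$ is a fixed multiple of $\sqrt{\log(2+z)/z}$, which decreases with $z$. It follows that $\Phi$ is an increasing bijection of $(0,\infty)$, and that

$$
\Phi^{-1}(A\delta)\le A^4\Phi^{-1}(\delta)\qquad(A\ge1). \tag{23}
$$

Also $\Phi(r)\asymp\delta_2$ for $\varepsilon/2\le r\le2\varepsilon$.

Choose the constants in the condition $C\delta_1\le\delta\le c$ so that each term $C\delta_1$ in Theorems 2 and 3 is at most $\delta$, and so that $3\delta$ is smaller than the constants $c$ in Theorem 3. Theorems 2(a) and 3(b) then give

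$$
(1-\theta)T\varepsilon/2\le\mathcal R^{\rm all}_\delta\le\min\{T\varepsilon,\mathcal R_\delta^{\rm unl}\}.
$$

Together with Theorem 2(c) and (23), this shows that $\mathcal R^{\rm unl}_\delta\ge c\max\{\varepsilon,\Phi^{-1}(\delta)\}$.

Conversely, let $C'$ be a large constant and take

$$
r=\max\{(1+\theta)T\varepsilon/2,\ \Phi^{-1}(C'\delta)\}.
$$

Theorem 3(a) gives $\omega^{\rm unl}(r)\ge2\delta$, so $\mathcal R^{\rm unl}_\delta\le r$. By (23), this is the matching upper bound.

If $\delta\le c\delta_2$, the maximum defining $r$ equals its first entry, which proves (a). If $\delta\ge C\delta_2$, Theorem 2(b) gives $\mathcal R^{\rm all}_\delta\ge(1-\theta)T\varepsilon$, which proves (b). ∎
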